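\documentclass{amsart}
\usepackage{amssymb,amsmath,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title[Kernel random forests under non-uniform designs]{Exact convergence exponents of some kernel random forests under non-uniform designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62G08; Secondary: 62G20, 41A17}
\keywords{Nonparametric regression, kernel random forests, lower bounds, random design}

\begin{document}

\begin{abstract}
A kernel random forest (KeRF) pools the leaves of its trees instead of averaging their predictions. The convergence rates of Scornet and of Iakovidis and Arcozzi assume uniformly distributed covariates, and we determine how far this assumption can be relaxed. We work in dimension $d\ge2$, with a Lipschitz regression function and Gaussian noise. Up to logarithmic factors, we find the worst-case integrated risk of the infinite centered KeRF at its best depth, when the covariate density is $\beta$-H\"older or belongs to $L^p$, and is allowed to vanish. The exponent known for the uniform design survives over the H\"older class if and only if $\beta\ge\log_2d$. For $p<\infty$ the infinite KeRF can be worse than a single tree by a power of the sample size. We also find the worst-case exponent of the translation invariant uniform KeRF over arbitrary distributions. Each lower bound holds for one fixed distribution and a linear regression function, even if the common depth of the trees is chosen from the data.
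\end{abstract}

\maketitle

\section{Introduction}
Random forests, introduced by Breiman \cite{Br}, make predictions by combining many randomized trees. Much of their theory concerns models whose trees are grown without looking at the data. Two basic examples are the centered forest, which cuts a randomly chosen side of each cell at its midpoint, and the uniform forest \cite{BDL}, which cuts it at a uniform point.

For $n$ uniformly distributed observations in $[0,1]^d$ and a Lipschitz regression function, Biau \cite{Bi} proved in 2012 that the centered forest has risk $\mathcal O(n^{-1/(1+\frac43d\log2)})$. To compare this with later rates, put
\[
\alpha(\theta)=\frac{\log(1/\theta)}{\log(2/\theta)},\qquad 0<\theta<1 .
\]
This decreasing function gives the rate $n^{-\alpha(\theta)}$ obtained by balancing a squared bias $\theta^k$ with a variance $2^k/n$, where $k$ is the depth of the trees. In 2021 Klusowski \cite{Kl} showed that the true exponent of the centered forest is
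\[
\alpha_d=\alpha\big((1-\tfrac1{2d})^2\big).
\]

Scornet \cite{Sc} defined the kernel version of a forest (KeRF), which pools the observations in all the leaves containing the query point. He gave rates for the centered KeRF and for a translation invariant form of the uniform KeRF. Iakovidis and Arcozzi \cite{IA} improved these rates to
\begin{equation}\label{eqIA}
n^{-\frac1{1+d\log2}}\log n\qquad\text{and}\qquad n^{-\frac1{1+\frac32d\log2}}\log n ,
\end{equation}
respectively. Their first exponent is $\alpha_d$ with $\log(1-\frac1{2d})$ rounded to $-\frac1{2d}$. Fully grown trees are studied in \cite{ABS,IA2}. All these rates assume that the covariates are uniform. Scornet pointed out that his comparison of the centered KeRF with the ordinary forest depends on this assumption \cite[Section 3]{Sc}. Risk bounds for pooled estimators under covariate shift are given in \cite{CO}, but we know of no published determination of the rates of the two algorithms over classes of non-uniform designs.

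In this article we find such rates. Throughout, $d\ge2$ and $Y=m(X)+\epsilon$. The covariate $X$ has law $\mu$ on $[0,1]^d$, and $\epsilon$ is a centered Gaussian variable of variance $\sigma^2>0$, independent of $X$. The function $m$ is Lipschitz, normalized so that $|m|\le1$ and $|m(x)-m(z)|\le\sum_j|x_j-z_j|$. We write $\tilde m_k$ for the infinite KeRF of depth $k$ built on $n$ independent observations (see Section \ref{secNot}), and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. No positive lower bound is imposed on densities.

\begin{theorem}\label{thH}
Consider the centered KeRF. Let $\beta>0$ and
\[
\theta=1-\frac1d+\frac1{4d}\max\Big\{2^{-\beta},\frac1d\Big\}.
\]
\begin{enumerate}
\item[(i)] If $\mu$ has a density in $C^\beta([0,1]^d)$ and $k=\lceil\log n/\log(2/\theta)\rceil$, then for every $m$ and every $n\ge3$,
\begin{equation}\label{eqU}
\E\|\tilde m_k-m\|_\mu^2\le Cn^{-\alpha(\theta)}(\log n)^C .
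\end{equation}
Here $C$ depends only on $d,\sigma,\beta$ and on a bound for the norm of the density.
\item[(ii)] There are a law $\mu$ with density in $C^\beta([0,1]^d)$ and a constant $C$ such that, for $m(x)=x_1$,
\begin{equation}\label{eqL}
\lim_{n\to\infty}\PP\Big(\inf_{k\ge0}\|\tilde m_k-m\|_\mu^2\ge n^{-\alpha(\theta)}(\log n)^{-C}\Big)=1 .
\end{equation}
\end{enumerate}
In particular, the worst-case exponent equals $\alpha_d$ if and only if $\beta\ge\log_2d$.
\end{theorem}

The infimum in \eqref{eqL} is inside the probability, so the bound covers cross-validation and any other rule for selecting the depth. Without smoothness the loss is larger.

\begin{theorem}\label{thP}
Consider the centered KeRF. Let $1\le p\le\infty$ and
\[
\theta=\Big(1-\frac1d+\frac{2^{-1/p}}{4d}\Big)\Big(1-\frac1{2d}\Big)^{-1/p}.
\]
Then both parts of Theorem \ref{thH} hold with $L^p$ in place of $C^\beta$. For $p=1$ we have $\theta=1-\frac3{4(2d-1)}$, and \eqref{eqU} holds uniformly over all probability measures $\mu$.
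\end{theorem}

\begin{theorem}\label{thU}
Consider the translation invariant uniform KeRF, and let $\theta=1-\frac1{4d-2}$. Then \eqref{eqU} holds, with $k=\lceil\log n/\log(2/\theta)\rceil$, uniformly over all probability measures $\mu$. There is a singular probability measure $\mu$ for which \eqref{eqL} holds with $m(x)=x_1$.
\end{theorem}

Consequently, the first rate in \eqref{eqIA} does not extend to bounded densities, nor to Lipschitz densities if $d\ge4$. The second does not extend to arbitrary designs. The loss is caused by pooling: the ordinary centered forest attains the exponent $\alpha_d$ for every $\mu$. In the examples of Theorem \ref{thP} with $p<\infty$, even a single tree beats the infinite KeRF by a power of $n$. Thus the expectation in \cite[Section 4]{Sc} that an infinite KeRF should be more accurate than a finite one fails for general designs.

The dependence of the bias of a kernel smoother on the design is classical \cite{Fa}. Here it changes the exponent because a KeRF weights each tree by the mass of its leaf, and the leaves have all possible aspect ratios. At a point of low density, a few long leaves that reach a dense region can outweigh all the others. Concentration near lines parallel to an axis strengthens this effect, since it favours the trees that seldom cut that axis.

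Section \ref{secNot} describes the algorithms, Section \ref{secPr} contains the proofs, and Section \ref{secCo} compares the rates and justifies the consequences just listed.

\section{Notation.}\label{secNot}
We write $A\preceq B$ if $A\le C(k+1)^CB$, with $C$ independent of $k$ and $n$. The Lebesgue measure of a set $S$ is $|S|$, and $\|\cdot\|_p$ refers to Lebesgue measure. A function is in $C^\beta$ if its derivatives up to order $r=\lceil\beta\rceil-1$ are bounded and those of order $r$ are H\"older of exponent $\beta-r$.

For a kernel $0\le K\le1$ put $K\mu(x)=\int K(x,z)\,d\mu(z)$ and
\begin{equation}\label{eqNW}
\tilde m(x)=\frac{\sum_{i=1}^nK(x,X_i)Y_i}{\sum_{i=1}^nK(x,X_i)},\qquad
M(x)=\frac{\int K(x,z)m(z)\,d\mu(z)}{K\mu(x)},
\end{equation}
with $0/0=0$. When $K$ is one of the two kernels $K_k$ below, these functions are denoted by $\tilde m_k$ and $M_k$, and we call $M_k-m$ the bias. Both kernels are symmetric, equal to $1$ on the diagonal, and nonincreasing in $k$.

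\subsection{The centered KeRF}
The dyadic intervals of level $a$ are the intervals $(i2^{-a},(i+1)2^{-a}]$, with $0$ added to the first one. For $l\in\mathbb N^d$, an $l$-cell is a product of dyadic intervals of levels $l_1,\dots,l_d$, and $A_l(x)$ is the $l$-cell containing $x$. With $|l|=\sum_jl_j$, the centered kernel is \cite[Proposition 5]{Sc}
\[
K_k(x,z)=\sum_{|l|=k}\pi(l)\,\mathbf 1_{\{z\in A_l(x)\}},\qquad
\pi(l)=\frac{|l|!}{l_1!\cdots l_d!}\,d^{-|l|}.
\]
If $l$ is \emph{balanced}, that is, if its entries differ by at most one, it has the largest weight, so $\pi(l)\ge(k+1)^{-d}$.

We split $x=(x_1,x')$ and $l=(l_1,l')$. Then $\pi(l)=b(l_1)\pi'(l')$, where $\pi'$ is the multinomial weight in dimension $d-1$ and
\[
b(a)=\binom ka\Big(\frac1d\Big)^a\Big(1-\frac1d\Big)^{k-a}.
\]
Let $\lambda(z)=1-(1-z)/d$. For $0<z\le1$ we have $\sum_ab(a)z^a=\lambda(z)^k$, and the largest term has index $a(z)=\lfloor(k+1)z/(d-1+z)\rfloor$. Hence
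\begin{equation}\label{eqBin}
b(a)z^a\le\lambda(z)^k\le(k+1)\,b(a(z))\,z^{a(z)}\qquad(0\le a\le k).
\end{equation}
We put $\bar a=a(1/2)$. In this notation the values of $\theta$ in Theorems \ref{thH}, \ref{thP} and \ref{thU} are
\[
\max\{\lambda(2^{-2-\beta}),\lambda(1/2)^2\},\qquad
\frac{\lambda(2^{-2-1/p})}{\lambda(1/2)^{1/p}},\qquad
\frac{\lambda(1/4)}{\lambda(1/2)} .
\]

\subsection{The uniform KeRF}
Start from $(1,\dots,1)$ and, $k$ times, multiply a uniformly chosen coordinate by a uniform variable on $[0,1]$, all choices being independent. Call the result $V=(V_1,\dots,V_d)$, and let $B_V(x)=\{z:|z_j-x_j|\le V_j\text{ for all }j\}$. A product of $a$ independent uniform variables is at least $t$ with probability $1-t\sum_{j<a}(-\log t)^j/j!$. Therefore the translation invariant kernel of \cite{Sc,IA} is
\[
K_k(x,z)=\PP\big(z\in B_V(x)\big).
\]
For $s>-1$,
\begin{equation}\label{eqMom}
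\E V_1^s=\lambda\Big(\frac1{1+s}\Big)^k,\qquad \E(V_1\cdots V_d)^s=(1+s)^{-k}.
\end{equation}

\section{Proofs of the main theorems.}\label{secPr}
After two lemmata we bound the bias from above, construct designs for which the bounds are attained, and pass from the bias to the estimator. We often use the following standard fact (see \cite{GKKW}). If a set $A$ is divided into $N$ pieces, and $A(x)$ is the piece containing $x$, then
\begin{equation}\label{eqCount}
\int_A\frac{d\mu(x)}{\mu(A(x))}\le N .
\end{equation}

\begin{lemma}\label{lemVar}
In \eqref{eqNW}, $\E(\tilde m(x)-M(x))^2\le8(4+\sigma^2)/(nK\mu(x))$. For every $\mu$, the integral $\int d\mu/K_k\mu$ is at most $2^k$ for the centered kernel and at most $2^{k+d}$ for the uniform kernel. In both cases
\[
\E\|\tilde m_k-M_k\|_\mu^2\le C2^k/n .
\]
\end{lemma}

\begin{proof}
Let $S=\sum_iK(x,X_i)$, $N=\E S=nK\mu(x)$ and $T=\sum_iK(x,X_i)(Y_i-M(x))$. The terms of $T$ are centered and $K^2\le K$, so $\E T^2\le(4+\sigma^2)N$ and $\operatorname{Var}S\le N$. If $S\ge N/2$, the squared error is at most $4T^2/N^2$. The event $S<N/2$ has probability at most $4/N$, and the conditional mean squared error given the $X_i$ never exceeds $4+\sigma^2$. This proves the first claim.

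For the centered kernel, $1/K_k\mu(x)\le\sum_l\pi(l)/\mu(A_l(x))$ by Jensen's inequality, and \eqref{eqCount} applies. For the uniform kernel let $W=V_1\cdots V_d$. A grid with sides at most $V_1,\dots,V_d$ and \eqref{eqCount} give $\int d\mu(x)/\mu(B_V(x))\le2^d/W$. By the Cauchy--Schwarz inequality,
\[
(\E W)^2\le K_k\mu(x)\,\E\big[W^2/\mu(B_V(x))\big].
\]
Thus $\int d\mu/K_k\mu\le2^d/\E W=2^{k+d}$.
\end{proof}

The next lemma is a Remez inequality for smooth functions, in the spirit of Yomdin \cite{Yo}. The reduction to a ray is that of Brudnyi and Ganzburg \cite{BG}.

\begin{lemma}\label{lemRem}
Let $f\ge0$ belong to $C^\beta([0,1]^d)$, let $Q\subseteq[0,1]^d$ be a closed cube of side $h$, and let $F=\max_Qf$. At least one of the following holds:
\begin{enumerate}
\item[(a)] $F\le Ch^\beta$;
\item[(b)] $f\ge F/2$ on $Q$;
\item[(c)] for some integer $1\le\gamma<\beta$, we have $F\le Ch^\gamma$ and
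\[
|\{x\in Q:f(x)\le t\}|\le C(t/F)^{1/\gamma}|Q|\qquad\text{for all }t>0 .
\]
\end{enumerate}
The constant depends only on $d$, $\beta$ and a bound for the norm of $f$.
\end{lemma}

\begin{proof}
Let $C_0$ be a large constant and suppose that $F>C_0h^\beta$. Let $\gamma\ge0$ be the least integer with $F>C_0h^{\min(\gamma+1,\beta)}$, so that $\gamma<\beta$. If $\gamma=0$, the oscillation of $f$ on $Q$ is at most $F/2$, and (b) holds.

If $\gamma\ge1$, then $F\le C_0h^\gamma$ by minimality. Let $E=Q\cap\{f\le t\}$ have measure $\delta|Q|>0$, and let $f(x_0)=F$ with $x_0\in Q$. Integrating in polar coordinates, we find a ray from $x_0$ that meets $E$ in length at least $c\delta h$. This ray contains $\gamma+1$ points of $E$ at mutual distances at least $c'\delta h$.

Parametrize the part of the ray in $Q$ by arc length. Let $\varphi$ be the restriction of $f$ to it, and let $P$ be the polynomial of degree at most $\gamma$ that interpolates $\varphi$ at the chosen points. Lagrange's formula gives $|P(0)|\le Ct\delta^{-\gamma}$. By Rolle's theorem, each derivative of $\varphi-P$ of order at most $\gamma$ has a zero. As $P^{(\gamma)}$ is constant, $|(\varphi-P)^{(\gamma)}|\le Ch^{\min(1,\beta-\gamma)}$. Integrating $\gamma$ times gives
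\[
|\varphi-P|\le Ch^{\min(\gamma+1,\beta)}\le F/2
\]
if $C_0$ is large enough. Hence $F/2\le Ct\delta^{-\gamma}$, which is (c).
\end{proof}

\subsection{Upper bounds for the bias}
For the centered kernel and $|l|=k$ put
\[
f_l(x)=2^k\mu(A_l(x)),\qquad D=\sum_{|l|=k}\pi(l)f_l=2^kK_k\mu,\qquad \omega_l=\frac{\pi(l)f_l}{D}.
\]
If $\mu$ has density $f$, then $f_l(x)$ is the average of $f$ over $A_l(x)$. The weights $\omega_l(x)$ sum to one for $\mu$-almost every $x$, and
\begin{equation}\label{eqPt}
|M_k(x)-m(x)|\le\sum_{|l|=k}\omega_l(x)\sum_{j=1}^d2^{-l_j}.
\end{equation}
There are at most $(k+1)^d$ multi-indices, so
\begin{equation}\label{eqRed}
\|M_k-m\|_\mu^2\preceq\max_{|l|=k}\,4^{-\min_jl_j}\int\omega_l^2\,d\mu .
\end{equation}

\begin{proposition}\label{prH}
For the centered kernel and a density $f\in C^\beta$, $\|M_k-m\|_\mu^2\preceq\theta^k$, with $\theta$ as in Theorem \ref{thH}.
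\end{proposition}

\begin{proof}
Fix $l$ in \eqref{eqRed} and write $a=\min_jl_j$, $h=2^{-a}$ and $b=b(a)$. Note that $d^{-k}\le\pi(l)\le b$. Let $l^*$ be balanced with $|l^*|=k$, and put $f_*=f_{l^*}$. Then $D\ge(k+1)^{-d}f_*$.

Let $Q$ be a dyadic cube of side $h$, and let $F$ be the maximum of $f$ on its closure. Since $a\le\lfloor k/d\rfloor$, the cube is a union of $l$-cells and also a union of $l^*$-cells. So $\omega_l\preceq\min\{1,bF/f_*\}$ on $Q$, and
\[
\int_Q\omega_l^2\,d\mu\preceq|Q|\,H,\qquad
H=\frac1{|Q|}\int_Q\min\Big\{f_*,\frac{b^2F^2}{f_*}\Big\}\,dx .
\]
It suffices to show that $4^{-a}H\preceq\theta^k$ in each case of Lemma \ref{lemRem}.

In case (a), $H\le bF\le Cbh^\beta$, and \eqref{eqBin} gives $4^{-a}H\le C\lambda(2^{-2-\beta})^k$.

In case (b), $H\le2b^2F$, and $4^{-a}H\le C(b2^{-a})^2\le C\lambda(1/2)^{2k}$.

In case (c), Markov's inequality on each $l^*$-cell gives
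\[
|Q\cap\{f_*\le t\}|\le2\,|Q\cap\{f\le2t\}|\le C(t/F)^{1/\gamma}|Q| .
\]
Divide $Q$ into the set $\{f_*\le bF\}$, with index $i=0$, and the sets $\{2^{i-1}bF<f_*\le2^ibF\}$, with $1\le i\le\lceil k\log_2d\rceil$. The set with index $i$ contributes to $H$ at most $C2^{-i}bF(2^ib)^{1/\gamma}\le Cb^sh^\gamma$, where $s=1+1/\gamma\in(1,2]$. Now $(2+\gamma)/s\ge\gamma$ and $2^{-\gamma}\le1/(1+\gamma)=1-1/s$. By \eqref{eqBin},
\[
4^{-a}H\preceq\big(b\,2^{-a(2+\gamma)/s}\big)^s
\le\Big(1-\frac1{sd}\Big)^{sk}\le\Big(1-\frac1{2d}\Big)^{2k},
\]
because $(1-\frac1{sd})^s$ increases with $s$.
\end{proof}

\begin{proposition}\label{prP}
For the centered kernel and a density $f\in L^p$, $\|M_k-m\|_\mu^2\preceq\theta^k$, with $\theta$ as in Theorem \ref{thP}. For $p=1$ this holds for every probability measure.
\end{proposition}

\begin{proof}
Fix $l$ in \eqref{eqRed}. After permuting the coordinates, $a=l_1=\min_jl_j$. Put $g(x)=2^k\int_{A_l(x)}d\mu/D$. Then
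\[
\int\omega_l^2\,d\mu\le\int\omega_l\,d\mu=b(a)\pi'(l')\int f_l\,g\,dx,
\]
and $\|g\|_1=\int d\mu/D\le1$ by Lemma \ref{lemVar}.

To bound $\|g\|_\infty$, let $a'=\max\{a,\bar a\}$. If $k-a$ cuts among the last $d-1$ coordinates have count vector $l'$, then the first $k-a'$ of them have count vector at most $l'$ in each entry. Therefore the multi-indices $(a',j)$ with $|j|=k-a'$ and $j\le l'$ have total weight at least $b(a')\pi'(l')$. Their cells through $x$ all contain $A_{(a',l')}(x)$, so
\[
D(x)\ge b(a')\pi'(l')\,2^k\mu\big(A_{(a',l')}(x)\big).
\]
An $l$-cell consists of $2^{a'-a}$ cells of type $(a',l')$. By \eqref{eqCount}, $\|g\|_\infty\le2^{a'-a}/(b(a')\pi'(l'))$.

H\"older's inequality gives $\int f_lg\,dx\le\|f_l\|_p\|g\|_\infty^{1/p}$. Here $\|f_l\|_p\le\|f\|_p$, and $\|f_l\|_1=1$ for any $\mu$. Hence
\[
4^{-a}\int\omega_l^2\,d\mu\le C\,4^{-a}b(a)\Big(\frac{2^{-a}}{b(a')2^{-a'}}\Big)^{1/p}.
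\]
If $a\le\bar a$, the right side is $\preceq\lambda(2^{-2-1/p})^k\lambda(1/2)^{-k/p}=\theta^k$ by \eqref{eqBin}. If $a>\bar a$, it equals $C4^{-a}b(a)^{1-1/p}$. This is at most its value at $\bar a$, because $b(a)\le2^{a-\bar a}b(\bar a)$.
\end{proof}

\begin{proposition}\label{prU}
For the uniform kernel and every probability measure $\mu$, $\|M_k-m\|_\mu^2\preceq\theta^k$, with $\theta$ as in Theorem \ref{thU}.
\end{proposition}

\begin{proof}
By Jensen's inequality,
\[
\|M_k-m\|_\mu^2\le d\sum_{j=1}^d\int\frac{\E[V_j^2\mu(B_V(x))]}{K_k\mu(x)}\,d\mu(x).
\]
We treat $j=1$, splitting the expectation into events. Let $L$ be the number of times the first coordinate is chosen, and let $\Lambda_j=\lfloor\log_2(1/V_j)\rfloor$. By \eqref{eqMom} with $s=-1/2$, the event $\max_j\Lambda_j>6k$ has probability at most $4^{-k}$. By Lemma \ref{lemVar} it contributes at most $2^{d-k}\le2^d\theta^k$. It remains to show that the contribution $T$ of each event $\{L=a,\Lambda=l\}$ satisfies $T\preceq\theta^k$.

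Put $\tau_a(i)=\PP(\Lambda_1=i\mid L=a)$. Given $L=a$, the first and third moments of $V_1$ are $2^{-a}$ and $4^{-a}$. In particular $\sum_i\tau_a(i)2^{-i}\ge2^{-a}$, and the terms with $i>k$ sum to at most $2^{-a-1}$. So there is an index $i_a$ such that
\begin{equation}\label{eqTau}
\tau_a(i_a)2^{-i_a}\ge\frac{2^{-a}}{2(k+1)},\qquad\text{while}\qquad
\tau_a(i)8^{-i}\le8\cdot4^{-a}\quad\text{for all }i .
\end{equation}
Dividing, we get $4^{-i_a}\preceq2^{-a}$. Let $a'=\max\{a,\bar a\}$ and $i=i_{a'}$. By \eqref{eqBin},
\begin{equation}\label{eqAbar}
2^{-a'}\le2^{-\bar a}=\frac{b(\bar a)4^{-\bar a}}{b(\bar a)2^{-\bar a}}\preceq\theta^k .
\end{equation}
If $l_1\ge i$, then $T\le4^{-l_1}\preceq2^{-a'}$ and we are done.

Suppose $l_1<i$, and let $q=\PP(\Lambda'=l'\mid L=a)$. Given $L$, the variables $\Lambda_1$ and $\Lambda'$ are independent, so our event has probability $b(a)\tau_a(l_1)q$. On it, $B_V(x)$ is covered by $A_l(x)$ and its neighbours, at most $3^d$ cells in all. Fewer cuts leave longer sides, so $\PP(\Lambda'\le l'\mid L=a')\ge q$. With $\hat l=(i+1,l_2+1,\dots,l_d+1)$, it follows that
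\[
K_k\mu(x)\ge b(a')\tau_{a'}(i)\,q\,\mu(A_{\hat l}(x)).
\]
Apply \eqref{eqCount} in each $l$-cell, sum over these cells, and use \eqref{eqTau}:
\[
T\le4^{-l_1}\,\frac{b(a)\tau_a(l_1)}{b(a')\tau_{a'}(i)}\,3^d\,2^{i-l_1+d}
\preceq\frac{b(a)4^{-a}}{b(a')2^{-a'}} .
\]
This is $\preceq\theta^k$, by \eqref{eqBin} if $a\le\bar a$ and by \eqref{eqAbar} if $a>\bar a$.
\end{proof}

\subsection{The examples}
In this subsection $m(x)=x_1$. We build one block for each large depth and place the blocks along the diagonal of the cube, where they hardly interact.

\begin{proposition}\label{prEx}
In the setting of Theorem \ref{thH}, respectively Theorem \ref{thP}, there is a density in $C^\beta$, respectively $L^p$, such that $\|M_k-m\|_\mu^2\succeq\theta^k$ for all large $k$. Moreover, $\mu$ gives positive mass to $Q_0=(1/2,1]^d$, and $\mu(A_l(x))\le C2^{-|l|}$ for all $x\in Q_0$ and all $l$.
\end{proposition}

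\begin{proof}
Fix a smooth function $0\le\phi\le1$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Write $\phi_I$ for its affine copy on an interval $I$. Let $k_0$ be large. For $k\ge k_0$ choose disjoint dyadic intervals $J_k\subset[0,1/2]$ of level $\lceil2\log_2k\rceil$, and put $Q_k=J_k^d$. The density will be a constant multiple of
\begin{equation}\label{eqDens}
\prod_{j=1}^d\phi_{(1/2,1]}(x_j)+\sum_{k\ge k_0}k^{-2}\,\Gamma_k\,u_k(x_1)\,v_k(x'),
\end{equation}
where the $k$-th term vanishes outside $Q_k$. If $x\in Q_k$ and $|l|=k$, some $l_j$ is at least $k/d$. The $j$-th side of $A_l(x)$ then lies in $J_k$, so $A_l(x)$ meets no other block. Likewise, if $x\in Q_0$ and $l\neq0$, then $A_l(x)$ meets no block but $Q_0$. This will give the last assertion. We now fix $k$ and omit it from $\Gamma,u,v$.

\smallskip
\emph{Step 1: the parameters.} In both cases we set $a=a(z)$ and $h=2^{-a}$, with
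\[
\begin{array}{llll}
z=2^{-2-\beta},&\rho=1,&\Gamma=h^\beta&\text{for }C^\beta,\\[2pt]
z=2^{-2-1/p},&\rho=2^a\lambda(1/2)^k,&\Gamma=\rho^{-1/p}&\text{for }L^p.
\end{array}
\]
Since $z\le1/4$, we have $ck\le a\le(k+1)/(4d-3)$ and
\begin{equation}\label{eqGeo}
b(i)\le4^{i-a}b(a)\qquad(i\le a).
\end{equation}
Also $b(a)\le\rho\le1$, by \eqref{eqBin} and $\lambda(1/2)\le e^{-1/(2d)}$.

\smallskip
\emph{Step 2: the factor $v$.} Write $v_{l'}(x')$ for the average of $v$ on the $l'$-cell of $x'$, and put
\[
G_i(x')=\sum_{|l'|=k-i}\pi'(l')\,v_{l'}(x').
\]
We construct $0\le v\le1$, vanishing outside $J_k^{d-1}$, and a set $S$ with $|S|\succeq\rho$, such that on $S$
\begin{equation}\label{eqG}
v=1,\qquad G_a\ge(k+1)^{-d},\qquad\sum_ib(i)G_i\le(k+2)\rho .
\end{equation}
Let $l^\circ\in\mathbb N^{d-1}$ be balanced with $|l^\circ|=k-a$. The set $S$ will be a union of $l^\circ$-cells, so the second property follows from the first.

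For $C^\beta$, take $v(x')=\prod_{j\ge2}\phi_{J_k}(x_j)$, and let $S$ be the product of $d-1$ copies of the middle half of $J_k$. The third property holds because $G_i\le1$.

For $L^p$, select each $l^\circ$-cell of $J_k^{d-1}$ independently with probability $\rho$. Let $S$ be the union of the selected cells and $v=\mathbf 1_S$. The mean number of selected cells is $(2-1/d)^k|J_k|^{d-1}\to\infty$. So, with probability tending to one, $|S|$ is within a factor $2$ of $\rho|J_k|^{d-1}$.

A binomial variable $N$ satisfies $\E e^N\le e^{2\E N}$, hence $\PP(N>2\E N+k)\le e^{-k}$. Apply this to the number of selected cells inside each $l'$-cell with $l'\le l^\circ$. There are at most $(k+1)^d2^k$ such $l'$-cells. For large $k$ we can therefore fix a selection for which, in addition,
\[
v_{l'}\le2\rho+k\,2^{|l'|-(k-a)}\qquad(l'\le l^\circ).
\]
This bound holds for every $l'$, since $v_{l'}$ does not change when $l'$ is replaced by its entrywise minimum with $l^\circ$. Thus $G_i\le2\rho+k2^{a-i}$. As $\sum_ib(i)2^{a-i}=\rho$, we obtain \eqref{eqG}.

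\smallskip
\emph{Step 3: the factor $u$.} Let $w=\lceil(d+2)\log_2k\rceil$ and $\eta=2^{-w}b(a)/\rho\le1$. Divide $J_k$ into dyadic intervals of level $a-w$. In each of them, with left endpoint $y$, put $I^-=(y,y+h/2]$ and $I^+=(y+h/2,y+h]$. Define
\[
u=\sum\big(\eta\,\phi_{I^-}+\phi_{I^+}\big).
\]
In the H\"older case the derivatives of order $j$ of $uv$ are $\mathcal O(h^{-j})$, so $\Gamma uv$ is bounded in $C^\beta$ uniformly in $k$. In the other case $\|\Gamma uv\|_p\le2$. Hence \eqref{eqDens} converges in the required norm.

\smallskip
\emph{Step 4: the bias on the block.} Let $x_1$ lie in one of the intervals $I^-$, and let $x'\in S$. Denote by $\bar u_i$ and $U_i$ the averages of $u(t)$ and of $(t-x_1)u(t)$ over the dyadic interval of level $i$ containing $x_1$. Then
\begin{equation}\label{eqRatio}
M_k(x)-x_1=\frac{\sum_ib(i)G_i(x')U_i}{\sum_ib(i)G_i(x')\bar u_i}.
\end{equation}
If $i\ge a-w$, the part of the interval to the left of $x_1$ lies in $I^-$, so $U_i\ge-\eta h$. For $i=a$, the bump on $I^+$ gives $U_a\ge h/32-\eta h$. If $i<a-w$, we use $U_i\ge-2^{-i}$ and $G_i\le1$. By \eqref{eqGeo} and \eqref{eqG}, the numerator of \eqref{eqRatio} is at least
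\[
h\,b(a)\Big(\frac{(k+1)^{-d}}{32}-(k+2)2^{-w}-2^{-w}\Big)\succeq h\,b(a)
\]
for large $k$. We have $\bar u_i\le1$ for all $i$, and $\bar u_i\le\eta$ for $i>a$. So the denominator is at most $\frac43b(a)+\eta(k+2)\rho\le2b(a)$.

It follows that $M_k(x)-x_1\succeq h$ on a set of $\mu$-measure $\succeq\Gamma\eta\rho\succeq\Gamma b(a)$. Therefore
\[
\|M_k-m\|_\mu^2\succeq\Gamma\,b(a)\,4^{-a}.
\]
By \eqref{eqBin}, this is $\succeq\theta^k$ for $L^p$, and $\succeq\lambda(2^{-2-\beta})^k$ for $C^\beta$.

\smallskip
\emph{Step 5: the bias on $Q_0$.} For $C^\beta$ we also need the lower bound $\lambda(1/2)^{2k}$. We use binary expansions, as Klusowski \cite{Kl} does for linear models. The density is constant on $P=(5/8,7/8]^d$. If $x\in P$ and $\min_jl_j\ge3$, then $A_l(x)\subseteq P$. The other multi-indices have total weight $\mathcal O(k^2(1-1/d)^k)$.

Let $R_j$ be the Rademacher functions. The midpoint of the dyadic interval of level $i$ containing $t$ is $t+\sum_{j>i}2^{-j-1}R_j(t)$. So, for almost every $x\in P$,
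\[
M_k(x)-x_1=\sum_{j\ge1}2^{-j-1}R_j(x_1)\sum_{i<j}b(i)+\mathcal O\big(k^2(1-1/d)^k\big).
\]
For large $k$, the function $R_{\bar a+1}$ is orthogonal on $(5/8,7/8]$ to the other $R_j$. Its coefficient is at least $2^{-\bar a-2}b(\bar a)\succeq\lambda(1/2)^k$, and the error term is exponentially smaller. Hence $\|M_k-m\|_\mu^2\succeq\lambda(1/2)^{2k}$.
\end{proof}

\begin{proposition}\label{prExU}
In the setting of Theorem \ref{thU}, there is a singular probability measure $\mu$ such that, for all large $k$:
\begin{enumerate}
\item[(a)] $\|M_k-m\|_\mu^2\succeq\theta^k$;
\item[(b)] there is a set $Z_k$ of $2^{k-1}$ atoms, each of mass $ck^{-2}2^{-k}$, such that every $x\in Z_k$ satisfies $K_k\mu(x)\preceq\mu(\{x\})$, and $|z_1-x_1|\ge8^{-k}$ for $\mu$-almost every $z\ne x$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $k\ge k_0$ place two cubes $Q_k,Q_k'$ of side $k^{-2}$ on the diagonal of $(0,1)^d$, each at distance at least $k^{-2}$ from all the other cubes in every coordinate. We take $\mu=c\sum_kk^{-2}(\nu_k+\nu_k')$, where $\nu_k$ and $\nu_k'$ are measures of mass at most $2$ on $Q_k$ and $Q_k'$. If $x$ is in one of these two cubes and $z$ is in any other cube, \eqref{eqMom} with $s=2$ gives
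\begin{equation}\label{eqFar}
K_k(x,z)\le\PP(V_1\cdots V_d\ge k^{-2d})\le k^{4d}3^{-k}.
\end{equation}

To define $\nu_k$, note that
\[
\lambda(1/4)^k=\E V_1^3\le8^{-k}+8\sum_{j=1}^k8^{-j}\,\PP(V_1\ge2^{-j}).
\]
So there is $h$ such that $q=\PP(V_1\ge h)$ satisfies $h^3q\succeq\lambda(1/4)^k\ge(5/8)^k$. Since $h^4q\le\E V_1^4=\lambda(1/5)^k$, the number $h$ is exponentially small, and in particular $h\le k^{-2}$.

Let $y$ be the lowest corner of $Q_k$. The measure $\nu_k$ consists of a unit atom at $y$ and a mass $\eta=hq/(8\E V_1)\le1/8$, spread uniformly on the segment $\{y+te_1:h/2\le t\le h\}$. Let $x$ be on this segment, and measure weights in units of $ck^{-2}$. In $M_k(x)$ the atom has weight $q'=K_k(x,y)\ge q$. The segment has weight at most $(2\eta/h)\,2\E V_1=q/2$. By \eqref{eqFar}, the other cubes have total weight $o(qh)$. Hence, for large $k$,
\[
x_1-M_k(x)\ge\frac{q'h/2-qh/4-o(qh)}{q'+q/2+o(qh)}\ge\frac h7 .
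\]
Thus $\|M_k-m\|_\mu^2\succeq\eta h^2\succeq\lambda(1/4)^k/\lambda(1/2)^k$, which is (a).

To define $\nu_k'$, draw $2^k$ independent uniform points $\xi_i$ in $Q_k'$. For $i\ne j$, \eqref{eqMom} gives $\E K_k(\xi_i,\xi_j)\le2^dk^{2d}2^{-k}$. With probability tending to one, the first coordinates of the points differ pairwise by at least $8^{-k}$. By Markov's inequality, we can fix such a configuration in which half of the points satisfy $\sum_jK_k(\xi_i,\xi_j)\le Ck^{2d}$. Let $Z_k$ be this half, and let $\nu_k'$ be the uniform probability on all $2^k$ points. Together with \eqref{eqFar}, this gives (b).
\end{proof}

In these examples the bias is also nonzero for each of the finitely many small depths. Indeed, if $M_k=m$ $\mu$-almost everywhere, the symmetry of the kernel gives $\iint K_k(x,z)(x_1-z_1)^2\,d\mu(x)\,d\mu(z)=0$. This is impossible in Proposition \ref{prEx}, where $\mu$ has a density. It is also impossible in Proposition \ref{prExU}, where $K_k$ is positive on the open cube and $x_1$ is not constant. So in all cases
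\begin{equation}\label{eqAll}
\|M_k-m\|_\mu^2\succeq\theta^k\qquad\text{for every }k\ge0 .
\end{equation}

\subsection{Proof of Theorems \ref{thH}, \ref{thP} and \ref{thU}}
Write $\alpha=\alpha(\theta)$ and $\kappa=\log n/\log(2/\theta)$, so that $\theta^\kappa=2^\kappa/n=n^{-\alpha}$. Lemma \ref{lemVar} and Propositions \ref{prH}, \ref{prP} and \ref{prU} give
\[
\E\|\tilde m_k-m\|_\mu^2\preceq\theta^k+2^k/n .
\]
Taking $k=\lceil\kappa\rceil$ proves \eqref{eqU}.

For \eqref{eqL}, take $\mu$ from Proposition \ref{prEx} or \ref{prExU}. Put $k_1=\lfloor\kappa-A\log_2\log n\rfloor$ and $k_2=\lceil B\log n\rceil$, with $A$ and $B$ large constants.

\smallskip
\emph{Depths $k\le k_1$.} By \eqref{eqAll}, $\|M_k-m\|_\mu^2\ge n^{-\alpha}(\log n)^{-C_1}$ for large $n$, with $C_1$ independent of $A$. By Lemma \ref{lemVar},
\[
\sum_{k\le k_1}\E\|\tilde m_k-M_k\|_\mu^2\le Cn^{-\alpha}(\log n)^{-A}.
\]
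Choose $A>C_1$. By Markov's inequality, with probability tending to one, $\|\tilde m_k-m\|_\mu\ge\frac12\|M_k-m\|_\mu$ for all $k\le k_1$.

\smallskip
\emph{Depths $k\ge k_1$.} Let $Z=Q_0$ for the centered kernel and $Z=Z_{k_1}$ for the uniform kernel. Put $s_n^2=n^{-\alpha}(\log n)^{-C_2}$ with $C_2$ large. We claim that the following hold with probability tending to one, uniformly in $x\in Z$.
\begin{enumerate}
\item[(1)] For each $k\ge k_1$, either $\tilde m_k(x)$ is Gaussian with variance at least $s_n^2$, conditionally on the $X_i$, or $x_1>1/2$ and all the weights $K_k(x,X_i)$ vanish.
\item[(2)] For each $k\ge k_2$, $|\tilde m_k(x)-\tilde m_{k_2}(x)|\le1/n$.
\end{enumerate}

For the centered kernel, let $N_k$ be the number of $i$ with $K_k(x,X_i)>0$. It is nonincreasing in $k$, and $\E N_k\preceq n2^{-k}$ by Proposition \ref{prEx}. If $k\ge k_1$ and $N_k>0$, the conditional variance is at least $\sigma^2/N_k\ge\sigma^2/N_{k_1}$. Since $n2^{-k_1}\le2n^\alpha(\log n)^A$, Markov's inequality gives (1). For large $B$ we have $\E N_{k_2}\to0$, which gives (2).

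For the uniform kernel, let $N$ be the number of $i$ with $X_i=x$. Its mean $cnk_1^{-2}2^{-k_1}$ tends to infinity. By Proposition \ref{prExU}, with probability tending to one,
\[
N\ge\tfrac12\E N\qquad\text{and}\qquad\Sigma:=\sum_iK_{k_1}(x,X_i)\le(\log n)^C\,\E N .
\]
For $k\ge k_1$ the conditional variance is at least $\sigma^2N/\Sigma^2$, which gives (1). If $k\ge k_2$ and $X_i\ne x$, then $K_k(x,X_i)\le8^{k_1}\lambda(1/2)^k\le n^{-3}$ for large $B$. So $\tilde m_k(x)$ is within $2n^{-2}\max_i|Y_i|$ of the mean of the responses observed at $x$. This gives (2).

Put $t_n=s_n/(\log n)^2$. A Gaussian variable of variance at least $s_n^2$ falls within $2t_n$ of a given number with probability $\mathcal O((\log n)^{-2})$. Use (1) and a union bound for $k_1\le k\le k_2$, and use (2) for larger $k$. We obtain, uniformly in $x\in Z$,
\[
\PP\Big(\inf_{k\ge k_1}|\tilde m_k(x)-x_1|<t_n\Big)\to0 .
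\]
By Fubini's theorem and Markov's inequality, with probability tending to one this infimum is at least $t_n$ on a set of measure at least $\mu(Z)/2\ge c(\log n)^{-2}$. Then $\|\tilde m_k-m\|_\mu^2\ge c\,t_n^2(\log n)^{-2}$ for all $k\ge k_1$, and \eqref{eqL} follows. \qed

\section{Comparison of the rates.}\label{secCo}
We first record what the same trees achieve without pooling. The bias computations for centered trees are those of \cite{Bi,Kl}, and they do not use the law of $X$. An empty leaf predicts $0$, and the risk is averaged over the random trees.

\begin{proposition}\label{prTree}
For every $\mu$ and $m$, and a depth depending only on $n$ and $d$, the integrated risk is at most $Cn^{-\alpha(\theta)}$, where
\begin{itemize}
\item $\theta=(1-\frac1{2d})^2$ for the ordinary infinite centered forest;
\item $\theta=1-\frac3{4d}$ for one centered tree;
\item $\theta=1-\frac5{12d}$ for one uniform tree.
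\end{itemize}
\end{proposition}

\begin{proof}
A fixed tree is the estimator \eqref{eqNW} whose kernel indicates that two points share a leaf. Lemma \ref{lemVar} and \eqref{eqCount} bound its estimation error by $C2^k/n$. By Jensen's inequality the same bound holds for an average of trees.

The bias of a tree at $x$ is at most the sum of the sides of the leaf of $x$. For a centered tree, each side has mean $\lambda(1/2)^k$ and second moment $\lambda(1/4)^k$. For a uniform tree, a cut multiplies the squared side on average by $(2-y^3-(1-y)^3)/3\le7/12$, where $y$ is the relative position of $x$ in that side. So the second moment is at most $\lambda(7/12)^k$. It remains to balance $\theta^k$ and $2^k/n$.
\end{proof}

The consequences stated in the Introduction now follow by comparing values of $\theta$.
\begin{itemize}
\item The first rate in \eqref{eqIA} corresponds to $\theta=e^{-1/d}<1-\frac1d+\frac1{2d^2}$. By Theorem \ref{thP} it fails for some bounded density. By Theorem \ref{thH} it fails for some $C^\beta$ density whenever $0<\beta\le\log_2d-1$. It holds, for the integrated risk, for all $C^\beta$ densities when $\beta\ge\log_2d$.
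\item The second rate in \eqref{eqIA} corresponds to $\theta=e^{-2/(3d)}<1-\frac1{4d-2}$, so it fails for the design of Theorem \ref{thU}. Since $\frac5{12d}>\frac1{4d-2}$, one uniform tree beats the uniform KeRF on this design by a power of $n$.
\item In Theorem \ref{thP}, $p=\infty$ gives the value $1-\frac3{4d}$ of one centered tree, and $p=1$ gives the same expression with $2d-1$ in place of $d$. The derivative of $\log\theta$ with respect to $1/p$ is at least $\frac1{2d}-\frac{\log2}{4d-3}>0$. So in the examples with $p<\infty$, one centered tree beats the infinite centered KeRF by a power of $n$.
\end{itemize}
Table \ref{tab} collects some values.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccc}
\hline
KeRF & Design & $\theta$ & $\alpha(\theta)$, $d=2$ & $\lim_{d\to\infty}\alpha(\theta)\,d\log2$\\
\hline
Centered & uniform, bound of \cite{IA} & $e^{-1/d}$ & $0.419$ & $1$\\
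 & $C^\beta$ density, $\beta\ge\log_2d$ & $(1-\frac1{2d})^2$ & $0.454$ & $1$\\
 & Lipschitz density & $1-\frac7{8d}$ & $0.454$ & $7/8$\\
 & bounded density & $1-\frac3{4d}$ & $0.404$ & $3/4$\\
 & arbitrary & $1-\frac3{8d-4}$ & $0.293$ & $3/8$\\
\hline
Uniform & uniform, bound of \cite{IA} & $e^{-2/(3d)}$ & $0.325$ & $2/3$\\
 & arbitrary & $1-\frac1{4d-2}$ & $0.208$ & $1/4$\\
\hline
\end{tabular}
\medskip
\caption{The exponents of \cite{IA} and the exact worst-case exponents.}\label{tab}
\end{table}

\begin{remark}
If the density is bounded both above and away from zero, then $\omega_l\le C\pi(l)$ in \eqref{eqPt}, and the centered KeRF attains the exponent $\alpha_d$. Regions of low density are therefore essential in our bounded examples. We have not determined the powers of $\log n$, nor the exponents of the uniform KeRF over classes of densities. The lower bounds do not cover a depth that varies with the query point.
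\end{remark}

\end{document}
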